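# Efficient Learnability of Neuro-Symbolic Tasks on Clustered Inputs: A Dichotomy for Certification and a Promise-CSP Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Li tied the learnability of a neuro-symbolic task to a derived constraint satisfaction problem (DCSP), and bounded the concept error by the disagreement among its solutions. We ask when such a guarantee can be met in polynomial time. The knowledge base is finite and fixed. Inputs fall into $n$ known clusters with one concept each, and answers are noise-free. The distribution of examples is arbitrary, with smallest nonzero probability at least $\kappa$, and resources are measured in $n$ and $1/\kappa$.

For learners that must abstain rather than err, we prove a dichotomy over all knowledge bases. Under a finite algebraic condition, a polynomial-time learner never errs and abstains on at most a constant multiple of the disagreement. Without the condition, even a much weaker guarantee implies $\mathrm{NP}=\mathrm{RP}$. For ordinary learners, we determine the circuit complexity of learning, up to polynomials, in terms of explicit *promise* CSPs. Conversely, every finite-template promise CSP has the circuit complexity of some neuro-symbolic task. Finally, two-digit addition and the ensemble of additions modulo 3 and 4 are hard in the worst case unless $\mathrm{NP}=\mathrm{RP}$, even when the DCSP has a unique solution.

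## 1 Introduction

A hybrid neuro-symbolic (NeSy) system has a perception model $f$, which assigns concepts to raw inputs, and a knowledge base $\mathtt{KB}$, which derives an answer from $m$ concepts (Manhaeve et al., 2018; Dai et al., 2019). Only the answers are supervised, but the concepts are what one wants to learn.

He and Li (2025) analyzed this problem when pre-training has grouped the inputs into exactly one cluster per concept. Each example constrains the labels of its clusters, and together the examples form the DCSP. The task is learnable when the DCSP has one solution. In general, the error is controlled by the fraction $d$ of clusters on which the solutions disagree. They compute $d$ with a general constraint solver.

With one cluster per concept and a fixed knowledge base, this computation has constant size. An encoder, however, may split a concept into many clusters, such as the many ways of writing a digit. In the extreme, each image of a finite pool is its own cluster. The disagreement bound still holds, but the DCSP is now large. *Which knowledge bases allow the concepts to be learned efficiently whenever the data determine them?*

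Consider addition modulo 3 and addition modulo 4. He and Li observed that neither task is learnable alone and that their ensemble is. With many clusters, each task alone has a polynomial-time DCSP. We show that the ensemble is hard to learn even if its DCSP has exactly one solution.

One might expect learning to be exactly as hard as solving the DCSP. This is false unless $\mathrm{P}=\mathrm{NP}$, because a learner need not label undetermined clusters consistently. The correct answer depends on whether the learner must *certify* its labels, that is, abstain where the data leave them open.

**Theorem 1.1 (Informal).** *Fix a finite knowledge base. Assume pure clusters, noise-free answers, and an arbitrary distribution whose nonzero probabilities are at least $\kappa$.*

- *If the knowledge base has certain five-ary polymorphisms, then a learner running in time $\mathrm{poly}(n,1/\kappa)$ never errs and, with high probability, abstains on mass at most $md$. Otherwise, efficient certification implies $\mathrm{NP}=\mathrm{RP}$.*
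- *Without certification, the circuit complexity of learning is polynomially equivalent to*
$$\max_{\{\mathbf a,\mathbf b\}}\ \min\big\{\text{complexity of }\Pi_{\mathbf a,\mathbf b},\ \text{complexity of }\Pi_{\mathbf b,\mathbf a}\big\}.$$
*Here $\mathbf a,\mathbf b$ are distinct explanations of one answer, and $\Pi_{\mathbf a,\mathbf b}$ is an explicit promise CSP.*
- *Up to the same equivalence, every finite-template promise CSP is the learning problem of some knowledge base.*

The formal statements are Theorems 4.6, 4.7 and 4.8. Thus certification is classified completely, by a decidable test. At the level of circuits, a dichotomy for learning is equivalent to a dichotomy for promise CSPs, for which no classification is known.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the analysis, and Section 5 treats standard tasks and their ensembles. Sections 6 and 7 discuss limitations and conclude. Full proofs are in the appendix.

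## 2 Related Works

Statistical conditions for recovering concepts include the unambiguity conditions of Wang et al. (2023), the rank criterion of Tao et al. (2024), and the DCSP criterion of He and Li (2025). Unintended solutions are called reasoning shortcuts (Marconato et al., 2023). Marconato et al. (2024) argue that a model should know which concepts they affect. Our certified learners formalize this aim in the style of reliable learning (Rivest and Sloan, 1988).

On the computational side, Takemura et al. (2026) prove that deciding shortcut-freeness is coNP-complete, and Xu (2026) studies the complexity of detecting symmetries of rules. In both works the rules are part of the input. Their results therefore do not say which fixed knowledge bases are hard to learn from.

The closest precedents for our certification theorem are due to Jonsson and Krokhin. They characterized the tractable cases of recognizing frozen variables, without a promise of satisfiability (2004). They also classified the related auditing problem for statistical database queries, with the hardness side resting on a conjecture about CSPs (2008). We treat arbitrary finite languages on satisfiable inputs, where the criterion can hold although the CSP is NP-hard. Lagerkvist and Nordh (2019) study unique solutions through gadgets with uniquely determined auxiliary variables, a device we use in Section 5. We know of no earlier equivalence between recovering frozen values and promise CSPs (Barto et al., 2021).

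Our proofs use the CSP dichotomy theorem (Bulatov, 2017; Zhuk, 2020) and exponential structures (Lovász, 1967). The idea of solving a CSP for a family of unary maps appears in Maróti (2011). The passage from comparing two instances to deciding one adapts arguments of Selman (1979) and Ko (1983).

## 3 Preliminaries

Bold lowercase letters denote sequences of length $m$. Functions act on sequences coordinatewise, and $[n]=\{1,\dots,n\}$.

### 3.1 Problem Setup

A *knowledge base* consists of a finite concept set $\mathcal Z$, a finite answer set $\mathcal Y$, and an abduction set $A(y)\subseteq\mathcal Z^m$ for each answer $y$. For a single task with forward operator $\sigma$, we have $A(y)=\sigma^{-1}(y)$. In an ensemble, the answer also names the task. A directly supervised example is an answer with a singleton abduction set.

The inputs are partitioned into $n$ known clusters, and we identify an input with its cluster. The clusters are *pure*: the labeling function is an unknown map $g:[n]\to\mathcal Z$. Examples $(\mathbf x,y)\in[n]^m\times\mathcal Y$ are drawn independently from a distribution $\mu$. Every example in its support satisfies $g(\mathbf x)\in A(y)$ and has probability at least $\kappa$. The learner knows $n$ and $\kappa$.

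Let $w(v)$ be the probability that a uniformly chosen entry of a random example is the cluster $v$. The concept risk is
$$R_{0/1}(f)=w(\{v:f(v)\ne g(v)\}).$$

A *system* is a finite set of constraints $(\mathbf x,y)$. A *solution* is an assignment $h$ with $h(\mathbf x)\in A(y)$ for every constraint. In a satisfiable system, a variable or sequence of variables is *frozen* if it has the same value in all solutions.

**Definition 3.1.** The DCSP is the system formed by the support of $\mu$. Its *disagreement* $d$ is the total weight of the clusters that are not frozen.

This is the weighted form of the normalized disagreement of He and Li. Every DCSP solution has concept risk at most $d$.

### 3.2 Constraint Satisfaction

For relational structures, $X\to\mathbf B$ means that a homomorphism exists, and $\mathrm{CSP}(\mathbf B)$ is the problem of deciding this for a given $X$. A *template* is a pair of finite structures with $\mathbf C\to\mathbf D$. The promise problem $\mathrm{PCSP}(\mathbf C,\mathbf D)$ has yes-instances $X\to\mathbf C$ and no-instances $X\not\to\mathbf D$.

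A $k$-ary *polymorphism* of $\mathbf B$ is a homomorphism $\mathbf B^k\to\mathbf B$. For the structure $\mathbf A=(\mathcal Z;(A(y))_{y})$, it is an operation that sends any $k$ sequences of $A(y)$ to a sequence of $A(y)$, for every $y$. A four-ary map is *Siggers* if
$$s(\alpha,\beta,\gamma,\alpha)=s(\beta,\alpha,\beta,\gamma)\quad\text{for all }\alpha,\beta,\gamma.$$

We use the following published facts.

- **(F1)** If a finite structure has a Siggers polymorphism, its CSP is in P. Otherwise its CSP is NP-complete (Bulatov, 2017; Zhuk, 2020; for this form of the condition, Siggers, 2010, and Kearnes et al., 2014).
- **(F2)** A finite structure with a majority polymorphism has a Siggers polymorphism satisfying $s(\alpha,\alpha,\alpha,\alpha)=\alpha$ (Kearnes et al., 2014).
- **(F3)** If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula, then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).
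- **(F4)** $\mathrm{PCSP}(\text{1-in-3},\text{not-all-equal})$ is in P (Brakensiek and Guruswami, 2021), while not-all-equal satisfiability is NP-complete (Schaefer, 1978).

## 4 Efficient Learnability Analysis

We ask only that the learner succeed when the disagreement is very small. This makes the lower bounds strong. The algorithms will satisfy guarantees that are linear in $d$.

**Definition 4.1.** A knowledge base is *efficiently learnable* if, for every $\epsilon>0$, there are $\theta>0$ and a randomized learner with running time $\mathrm{poly}(n,1/\kappa)$ such that $R_{0/1}(f)\le\epsilon$ with probability at least $2/3$ whenever $d\le\theta$.

**Definition 4.2.** It is *efficiently certifiable* if, with the same quantifiers, a learner that may abstain achieves the following with probability at least $2/3$ on every task. The mislabeled weight is at most $\epsilon$. If $d\le\theta$, the weight of abstentions is also at most $\epsilon$.

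### 4.1 Derived Promise Problem

A symmetry of the knowledge base relabels all clusters in the same way. We let each cluster have its own map, which need not be injective.

**Definition 4.3.** A *relabeling* of a system assigns a map $\varphi_v:\mathcal Z\to\mathcal Z$ to each variable $v$ so that, for every constraint $(\mathbf x,y)$,
$$\varphi_{\mathbf x}(\mathbf z):=\big(\varphi_{x_1}(z_1),\dots,\varphi_{x_m}(z_m)\big)\in A(y)\quad\text{for all }\mathbf z\in A(y).$$

A *rooted system* has a distinguished constraint $(\mathbf r,y)$, called its root. A relabeling *fixes* $\mathbf b\in A(y)$ if $\varphi_{\mathbf r}(\mathbf b)=\mathbf b$.

**Lemma 4.4.** *In a satisfiable rooted system, $\mathbf r$ is frozen to $\mathbf b\in A(y)$ if and only if every relabeling fixes $\mathbf b$.*

*Proof.* If a solution $h$ has $h(\mathbf r)\ne\mathbf b$, the constant maps $\varphi_v\equiv h(v)$ form a relabeling that does not fix $\mathbf b$. Conversely, let $\mathbf r$ be frozen to $\mathbf b$. For a solution $h$ and a relabeling $\varphi$, the assignment $v\mapsto\varphi_v(h(v))$ is a solution with root value $\varphi_{\mathbf r}(\mathbf b)$. This value must be $\mathbf b$. ∎

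**Definition 4.5.** For an answer $y$ and distinct $\mathbf a,\mathbf b\in A(y)$, the *derived promise problem* $\Pi_{\mathbf a,\mathbf b}$ takes a system with root $(\mathbf r,y)$.

- **Yes:** some solution has root value $\mathbf a$.
- **No:** every relabeling fixes $\mathbf b$.

We suppress $y$ in the notation. To see that this is a finite-template promise CSP, add an $m$-ary *root symbol* to the signature and define three structures.

- $\mathbf A_{\mathbf a}$ is $\mathbf A$ with root relation $\{\mathbf a\}$.
- $\mathbf E_{\mathbf c,\mathbf b}$ has domain $\mathcal Z^{\mathcal Z}$. Its relation for an answer $y'$ consists of the sequences of maps that send $A(y')$ into $A(y')$. Its root relation consists of those that send $\mathbf b$ to $\mathbf c$.
- $\mathbf E_{\mathbf b}$ is the disjoint union of the $\mathbf E_{\mathbf c,\mathbf b}$ over $\mathbf c\in A(y)\setminus\{\mathbf b\}$.

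Constant maps give $\mathbf A_{\mathbf a}\to\mathbf E_{\mathbf b}$. Placing the root symbol on $\mathbf r$ reduces $\Pi_{\mathbf a,\mathbf b}$ to $\mathrm{PCSP}(\mathbf A_{\mathbf a},\mathbf E_{\mathbf b})$. For the converse, merge all sequences carrying the root symbol coordinatewise into one sequence $\mathbf r$, using fresh variables if there is none, and add $(\mathbf r,y)$. This preserves yes-instances, since all merged sequences have value $\mathbf a$. It preserves no-instances, since it only adds restrictions. The two problems are therefore polynomial-time equivalent.

### 4.2 Conditions of Certifiability

Consider the following condition, which can be decided by a finite search.

> **Condition (S).** For every $y$ and all distinct $\mathbf a,\mathbf b\in A(y)$, there is a five-ary polymorphism $s$ of $\mathbf A$ with
> $$s(\alpha,\beta,\gamma,\alpha,z)=s(\beta,\alpha,\beta,\gamma,z)\ \text{ for all }\alpha,\beta,\gamma,z,\qquad s(\mathbf a,\mathbf a,\mathbf a,\mathbf a,\mathbf b)\ne\mathbf b.$$

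The last argument plays the role of the true labeling. A proof of correctness may use that labeling even though the algorithm does not know it.

**Theorem 4.6.** *For every finite knowledge base, the following holds in the setting of Section 3.1.*

1. *If (S) holds, a polynomial-time learner with $N=\lceil\kappa^{-1}\ln(1/(\kappa\delta))\rceil$ examples never mislabels a cluster. With probability at least $1-\delta$, it abstains on weight at most $md$. Given $\mu$ explicitly, one can compute a number in $[d,md]$ in polynomial time.*
2. *If (S) fails, the knowledge base is not efficiently certifiable unless $\mathrm{NP}=\mathrm{RP}$. For every fixed $\theta\in(0,1/4]$, it is NP-hard to distinguish $d\le\theta$ from $d\ge(1-\theta)/m$, even given $\mu$ and $g$.*

*Proof Sketch.* By Lemma 4.4, certifying $\mathbf b$ means excluding a homomorphism to each $\mathbf E_{\mathbf c,\mathbf b}$ with $\mathbf c\ne\mathbf b$. Only the structures that are maximal in the homomorphism order matter. Condition (S) says exactly that these have Siggers polymorphisms. If one does not, we multiply a hard instance of its CSP by $\mathbf A$. After a small modification, the product is satisfiable, and its root is frozen exactly when the hard instance has no solution. ∎

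The proof is in Appendix A.2. A learner that never errs must abstain on every cluster that is not frozen, so part 1 is optimal up to the factor $m$.

**Example 1.** Let each concept have a binary *kind* and a binary *variant*. One answer says that exactly one of three inputs has kind 1. The other answers are direct labels. Solving the DCSP is NP-hard, yet (S) holds. Let $s(\alpha_1,\dots,\alpha_4,z)$ be $z$ if all five arguments agree, and $z$ with its variant flipped otherwise.

**Example 2.** Let the only abduction set be $\{0000,1001,0101,0011\}$. The all-zero assignment solves every DCSP, so learning is trivial. Now let all examples share their fourth cluster. That cluster is frozen exactly when the 1-in-3 instance on the first three positions is unsatisfiable, so certification is hard.

### 4.3 Conditions of Efficient Learnability

An ordinary learner need only choose between two explanations. It can do so by recognizing either one, which is why a minimum appears below.

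For a promise problem $\Pi$, let $\mathrm{cc}_\Pi(\ell)\ge1$ be the least circuit size that suffices for each input length up to $\ell$. Let $\mathrm{cc}_{\mathtt{KB}}(\ell)$ be the least size of randomized learning circuits that suffices for each $n\le\ell$ and all tasks with $\kappa\ge1/\ell$. These circuits read examples, output a table of labels, and meet Definition 4.1 with $\epsilon=1/(3m)$ and $\theta=1/(9m^2)$.

Write $F\preceq G$ if $F(\ell)\le(\ell\,G(\ell^K))^K$ for some constant $K$ and all $\ell\ge2$. Write $F\approx G$ if both $F\preceq G$ and $G\preceq F$. Thus $F\approx1$ means that $F$ is polynomially bounded.

**Theorem 4.7.** *For every finite knowledge base, in the setting of Section 3.1,*
$$\mathrm{cc}_{\mathtt{KB}}\ \approx\ \max_{y}\ \max_{\mathbf a\ne\mathbf b\in A(y)}\ \min\big\{\mathrm{cc}_{\Pi_{\mathbf a,\mathbf b}},\ \mathrm{cc}_{\Pi_{\mathbf b,\mathbf a}}\big\},$$
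*where an empty maximum is 1. For uniform algorithms, the following holds.*

1. *If, for every pair, at least one of the two problems is in P, then a polynomial-time learner with $N=\lceil27\kappa^{-1}\ln(2/(\kappa\delta))\rceil$ examples has $R_{0/1}(f)\le3md$ with probability at least $1-\delta$.*
2. *If, for some pair, both problems are NP-hard under many-one reductions, then the knowledge base is not efficiently learnable unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof Sketch.* For each example, the learner runs a tournament among its explanations. If the example is frozen, the true explanation wins every match. For the converse, attach a copy of $\mathbf A$ to an instance of each of the two problems and take their product. If one is a yes-instance and the other a no-instance, the root of the product is frozen, and its value tells which is which. A minimax argument turns this comparison into circuits for one of the problems. ∎

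The proof is in Appendix A.3.

### 4.4 Every Promise CSP Is a Neuro-Symbolic Task

The templates in Theorem 4.7 have a special form, so one might hope that they are simpler than general ones. They are not.

Let $\Delta\le d$ be the largest weight on which two DCSP solutions differ. Any solution could be the labeling function, so no learner can guarantee expected risk below $\Delta/2$.

Call a reduction $\psi\mapsto X_\psi$ from SAT to $\mathrm{PCSP}(\mathbf C,\mathbf D)$ *witness-preserving* if a satisfying assignment of $\psi$ can be converted in polynomial time into a homomorphism $X_\psi\to\mathbf C$.

**Theorem 4.8.** *For every template $(\mathbf C,\mathbf D)$, there is a knowledge base given by a single total operator $\sigma:\mathcal Z^m\to\mathcal Y$ with these properties.*

1. *With an oracle for $\mathrm{PCSP}(\mathbf C,\mathbf D)$, a polynomial-time learner achieves $R_{0/1}(f)\le\Delta$ with probability at least $1-\delta$.*
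2. $\mathrm{cc}_{\mathtt{KB}}\approx\mathrm{cc}_{\mathrm{PCSP}(\mathbf C,\mathbf D)}$.
3. *If the promise CSP is NP-hard under a witness-preserving reduction, then efficient learning implies $\mathrm{NP}=\mathrm{RP}$, even on tasks whose DCSP has a unique solution.*
4. *Finding an exact solution of a satisfiable DCSP is NP-hard. Efficient certification implies $\mathrm{CSP}(\mathbf D)\in\mathrm{BPP}$.*

The proof is in Appendix A.4.

**Corollary 4.9.** *The following statements are equivalent.*

- *Every finite knowledge base has $\mathrm{cc}_{\mathtt{KB}}\approx1$ or $\mathrm{cc}_{\mathtt{KB}}\approx\mathrm{cc}_{\mathrm{SAT}}$.*
- *Every finite-template promise CSP $\Pi$ has $\mathrm{cc}_\Pi\approx1$ or $\mathrm{cc}_\Pi\approx\mathrm{cc}_{\mathrm{SAT}}$.*

*Proof.* The first implies the second by Theorem 4.8(2). The second implies the first by Theorem 4.7, since a finite maximum or minimum of nondecreasing functions of these two kinds is again of one of these kinds. ∎

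**Corollary 4.10.** *Some knowledge base can be learned to risk $\Delta$ in polynomial time, although solving its DCSP exactly is NP-hard and certifying it efficiently implies $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Apply Theorem 4.8 to the template of (F4). ∎

## 5 Case Study: Arithmetic Tasks and Ensembles

We now consider standard tasks over the digits $\{0,\dots,9\}$.

**Theorem 5.1.** *In the setting of Section 3.1, the tasks marked easy satisfy (S). For the tasks marked hard, efficient learning implies $\mathrm{NP}=\mathrm{RP}$, even when the DCSP has a unique solution.*

| Category | Task |
|---|---|
| Easy | Sum of two digits, product of two digits, and their ensemble |
| Easy | Sum of two digits modulo one fixed $k$ |
| Hard | Sum of $m\ge3$ digits |
| Hard | Sum of two two-digit numbers |
| Hard | Ensemble of sums modulo 3 and modulo 4, with one modulus per example |

The proof is in Appendix A.5. In the last row, the second task makes it possible for the data to determine the concepts. It also lets the data encode arbitrary circuits. Identifiability alone is therefore not a sufficient guide for choosing an ensemble.

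## 6 Limitation

The algorithms need pure clusters and correct answers, and their constants depend on the knowledge base. The lower bounds allow any efficiently evaluable predictor, but they use distributions in which the clusters within an example are strongly dependent. They do not conflict with successful experiments on independently sampled images. We report no experiments.

The exact formula in Theorem 4.7 concerns circuits. For uniform algorithms we prove only its two numbered implications. That formula characterizes learning at small disagreement. For tasks with exactly one solution we have Theorems 4.8 and 5.1, but no characterization.

## 7 Conclusion

The DCSP says which concepts the data determine, and its relabelings govern the cost of finding them. For pure clusters and a fixed finite knowledge base, certification obeys a decidable dichotomy. Learning without certification has, at the level of circuits, the full range of complexities of promise constraint satisfaction.

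# Appendix

## A Proofs

### A.1 Two Tools for Lower Bounds

Throughout, $\epsilon=1/(3m)$. We may decrease the threshold of a learner, so we assume $\theta\le1/4$. We also use the standard fact that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$.

**Lemma A.1.** *Given a satisfiable rooted system $W$, a learner can be used to compute the root value whenever the root is frozen. A certifying learner can be used to decide whether the root is frozen to a given $\mathbf b$. Both reductions take polynomial time and succeed with probability at least $2/3$.*

*Proof.* Let $\kappa$ be the largest power of two not exceeding $\theta/|W|$. Give probability $\kappa$ to each constraint other than the root, and give the root the remainder, which is at least $1-\theta$. We can sample this distribution without knowing a solution, and every solution is a valid labeling function for it. Each root variable has weight at least $(1-\theta)/m>2\epsilon$.

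Suppose the root is frozen. Then $d\le\theta$. A successful learner of either kind errs or abstains on weight at most $2\epsilon$, so it labels the whole root correctly.

Suppose the root is not frozen to $\mathbf b$. Take as labeling function a solution with another root value. A successful certifying learner then cannot output $\mathbf b$ on the root. ∎

Repetition makes the failure probability exponentially small. For circuits, the random bits can then be fixed so that the result is correct on all promised inputs of bounded length (Adleman, 1978).

**Lemma A.2.** *Let $\Pi_0,\Pi_1$ be promise problems. Let a circuit $S(X_0,X_1)\in\{0,1\}$, on instances of length at most $\ell$, output $j$ whenever $X_j$ is a yes-instance of $\Pi_j$ and $X_{1-j}$ is a no-instance of $\Pi_{1-j}$. Then*
$$\min\{\mathrm{cc}_{\Pi_0}(\ell),\mathrm{cc}_{\Pi_1}(\ell)\}\le\mathrm{poly}(\ell,|S|).$$

*Proof.* Let $\mathcal N_j$ be the set of no-instances of $\Pi_j$ of length at most $\ell$. If one of these sets is empty, accepting every input solves that problem.

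Otherwise, apply the minimax theorem to the matrix $S$ on $\mathcal N_0\times\mathcal N_1$. After exchanging the indices 0 and 1 if necessary, there is a distribution on $\mathcal N_1$ such that
$$\Pr_{X_1}[S(X_0,X_1)=1]\ge1/2\quad\text{for every }X_0\in\mathcal N_0.$$
Since $|\mathcal N_0|<2^{\ell+1}$, a union bound gives $\ell+1$ members of $\mathcal N_1$ such that every $X_0\in\mathcal N_0$ yields output 1 against at least one of them. A yes-instance $X_0$ yields 0 against all of them. Hard-wire these instances and accept exactly when all outputs are 0. ∎

### A.2 Proof of Theorem 4.6

**Lemma A.3.** *Let $\mathbf a,\mathbf b,\mathbf c\in A(y)$. There is a Siggers homomorphism $\mathbf E_{\mathbf a,\mathbf b}^4\to\mathbf E_{\mathbf c,\mathbf b}$ if and only if $\mathbf A$ has a five-ary polymorphism $s$ that satisfies the identity in (S) and $s(\mathbf a,\mathbf a,\mathbf a,\mathbf a,\mathbf b)=\mathbf c$.*

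*Proof.* Given $s$, define
$$S(\varphi^1,\dots,\varphi^4)(z)=s(\varphi^1(z),\dots,\varphi^4(z),z).$$
Take four sequences of maps that preserve $A(y')$, and let $\mathbf z\in A(y')$. Then $s$ is applied to five sequences of $A(y')$, so the result lies in $A(y')$. If the four sequences send $\mathbf b$ to $\mathbf a$, their image under $S$ sends $\mathbf b$ to $\mathbf c$. Hence $S$ is a homomorphism, and it inherits the Siggers identity.

Given $S$, define
$$s(\alpha_1,\dots,\alpha_4,z)=S(\bar\alpha_1,\dots,\bar\alpha_4)(z),$$
where $\bar\alpha$ is the constant map. A sequence in $A(y')$ gives a sequence of constant maps that preserves $A(y')$. Therefore $s$ is a polymorphism. The constant maps given by $\mathbf a$ send $\mathbf b$ to $\mathbf a$, so $s(\mathbf a,\mathbf a,\mathbf a,\mathbf a,\mathbf b)=\mathbf c$. The identity is again inherited. ∎

Fix $y$ and $\mathbf b\in A(y)$. On $A(y)\setminus\{\mathbf b\}$, write $\mathbf a\sqsubseteq\mathbf c$ if $\mathbf E_{\mathbf a,\mathbf b}\to\mathbf E_{\mathbf c,\mathbf b}$. Call $\mathbf c$ *maximal* if $\mathbf c\sqsubseteq\mathbf c'$ implies $\mathbf c'\sqsubseteq\mathbf c$. Every element lies below a maximal one.

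**Part 1.** Let $\mathbf a$ be maximal. Condition (S) and Lemma A.3 give a Siggers homomorphism $\mathbf E_{\mathbf a,\mathbf b}^4\to\mathbf E_{\mathbf c,\mathbf b}$ for some $\mathbf c\in A(y)\setminus\{\mathbf b\}$. Its restriction to the diagonal shows $\mathbf a\sqsubseteq\mathbf c$, and so $\mathbf c\sqsubseteq\mathbf a$. Composing the two homomorphisms gives a Siggers polymorphism of $\mathbf E_{\mathbf a,\mathbf b}$. By (F1), its CSP is in P.

A rooted system has a relabeling that does not fix $\mathbf b$ exactly when it maps to some $\mathbf E_{\mathbf c,\mathbf b}$ with $\mathbf c\ne\mathbf b$. It suffices to test maximal $\mathbf c$. By Lemma 4.4, we can thus decide in polynomial time whether the root of a satisfiable system is frozen to $\mathbf b$.

The learner applies this test to the observed system, for every choice of root and of $\mathbf b$. It labels the clusters of frozen examples and abstains elsewhere. Since $g$ solves the observed system, no label is wrong.

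The support has at most $1/\kappa$ elements. It is therefore fully observed except with probability at most $\kappa^{-1}e^{-\kappa N}\le\delta$. Each example that is not frozen contributes at least $1/m$ of its probability to $d$, so
$$\mu(\text{examples that are not frozen})\le md.\tag{1}$$
Once the support is observed, a cluster on which the learner abstains occurs only in such examples. The weight of abstentions is then at most $md$. It is also at least $d$, which gives the estimate of $d$.

**Part 2.** Let (S) fail at $(y,\mathbf a,\mathbf b)$, and choose a maximal $\mathbf c\sqsupseteq\mathbf a$. A Siggers polymorphism of $\mathbf E_{\mathbf c,\mathbf b}$ would give a Siggers homomorphism $\mathbf E_{\mathbf a,\mathbf b}^4\to\mathbf E_{\mathbf c,\mathbf b}$. By Lemma A.3, this contradicts the failure of (S). Hence $\mathrm{CSP}(\mathbf E_{\mathbf c,\mathbf b})$ is NP-complete.

Given an instance $I$ of this CSP, let $J$ be the disjoint union of $I$ and $\mathbf E_{\mathbf c,\mathbf b}$. The root relation of $J$ is nonempty. Build a rooted system $W$ as follows.

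- Its variables are the pairs $(u,z)$ with $u\in J$ and $z\in\mathcal Z$.
- For each answer constraint $(\mathbf u,y')$ of $J$ and each $\mathbf z\in A(y')$, include the constraint with sequence $((u_i,z_i))_{i\le m}$ and answer $y'$.
- Merge coordinatewise all sequences $((u_i,b_i))_{i\le m}$ with $\mathbf u$ in the root relation of $J$. Call the result $\mathbf r$, and add the root $(\mathbf r,y)$.

Merged variables have the same second component. Thus $(u,z)\mapsto z$ is a solution with root value $\mathbf b$. For each $\mathbf c'\in A(y)$, the formula $\varphi_u(z)=h(u,z)$ matches solutions $h$ with root value $\mathbf c'$ to homomorphisms $J\to\mathbf E_{\mathbf c',\mathbf b}$.

If $I\to\mathbf E_{\mathbf c,\mathbf b}$, then $J\to\mathbf E_{\mathbf c,\mathbf b}$, so $W$ has a solution with root value $\mathbf c\ne\mathbf b$.

Conversely, let $W$ have a solution with root value $\mathbf c'\ne\mathbf b$. Then $I\to\mathbf E_{\mathbf c',\mathbf b}$ and $\mathbf c\sqsubseteq\mathbf c'$. Maximality gives $\mathbf c'\sqsubseteq\mathbf c$, and so $I\to\mathbf E_{\mathbf c,\mathbf b}$.

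Hence the root is frozen exactly when $I$ is unsatisfiable. By Lemma A.1, efficient certification implies $\mathrm{NP}=\mathrm{RP}$. The distribution in that lemma has $d\le\theta$ if the root is frozen, and $d\ge(1-\theta)/m$ otherwise. The solution $(u,z)\mapsto z$ can be supplied as $g$. ∎

### A.3 Proof of Theorem 4.7

**Upper bound and part 1.** By the Chernoff bound, each example in the support has empirical frequency between $2/3$ and $4/3$ of its probability, except with total probability at most $2\kappa^{-1}e^{-\kappa N/27}\le\delta$. Assume this event. The observed system is then the DCSP.

Take each example $(\mathbf r,y)$ in turn as the root. For each pair in $A(y)$, name its members so that we have a decision procedure for $\Pi_{\mathbf a,\mathbf b}$. Declare $\mathbf a$ the winner if the procedure accepts, and $\mathbf b$ otherwise.

If the root is frozen to $\mathbf a$, the input is a yes-instance. If it is frozen to $\mathbf b$, the input is a no-instance by Lemma 4.4. The true value of a frozen example therefore wins all its matches.

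Each example proposes the sequence that wins all its matches, or an arbitrary sequence if there is none. Each cluster takes the plurality of the proposals at its occurrences, weighted by empirical frequency.

Split $w(v)=w_1(v)+w_2(v)$, where $w_1$ comes from frozen examples and $w_2$ from the others. If $v$ is mislabeled, then $\frac43w_2(v)\ge\frac23w_1(v)$, and so $w(v)\le3w_2(v)$. By (1),
$$R_{0/1}(f)\le3\sum_vw_2(v)\le3md.$$

This proves part 1. For $n,1/\kappa\le\ell$, all queries have length at most $\ell^{O(1)}$. Use, for each pair, the problem with smaller circuits up to that length. Since $3m\theta=\epsilon$ for the constants defining $\mathrm{cc}_{\mathtt{KB}}$, this proves the direction $\preceq$ of the formula.

**Lower bound.** Fix $y$ and distinct $\mathbf a,\mathbf b\in A(y)$. Let $X$ be an instance of $\Pi_{\mathbf a,\mathbf b}$ with root $\mathbf r$, and let $Y$ be an instance of $\Pi_{\mathbf b,\mathbf a}$ with root $\mathbf r'$.

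Regard $\mathbf A$ as a system with variable set $\mathcal Z$ and constraints $(\mathbf z,y')$ for all $\mathbf z\in A(y')$. Form $X^+$ from the disjoint union of $X$ and $\mathbf A$ by merging $r_i$ with $a_i$ for every $i$. There is a natural homomorphism $\iota:\mathbf A\to X^+$ with $\iota(\mathbf a)=\mathbf r$. Form $Y^+$ in the same way, using $\mathbf b$.

This step preserves yes-instances, because a solution with the prescribed root value extends by the identity on $\mathbf A$. It preserves no-instances, because a relabeling of the new system induces one of the old.

Let $W=X^+\times Y^+$. Its variables are pairs, and its constraints pair two constraints with the same answer coordinatewise. Its root is $((r_i,r'_i))_{i\le m}$.

*Claim.* If $X$ is a yes-instance and $Y$ is a no-instance, then $W$ is satisfiable and its root is frozen to $\mathbf a$.

Projecting to $X^+$ and applying a solution shows that $W$ is satisfiable. Now let $h$ be any solution of $W$. For each variable $u$ of $Y^+$, put
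$$\varphi_u(z)=h(\iota(z),u).$$
Let $(\mathbf u,y')$ be a constraint of $Y^+$ and let $\mathbf z\in A(y')$. Then $(\iota(\mathbf z),y')$ is a constraint of $X^+$, and the two constraints pair to one of $W$. Hence $\varphi_{\mathbf u}(\mathbf z)\in A(y')$, so $\varphi$ is a relabeling of $Y^+$. Since $Y^+$ is a no-instance of $\Pi_{\mathbf b,\mathbf a}$, this relabeling fixes $\mathbf a$. Therefore
$$\big(h(r_i,r'_i)\big)_{i\le m}=\varphi_{\mathbf r'}(\mathbf a)=\mathbf a,$$
which proves the claim.

By symmetry, if $X$ is a no-instance and $Y$ is a yes-instance, then $W$ is satisfiable and its root is frozen to $\mathbf b$. The size of $W$ is polynomial. Lemma A.1 thus converts learning circuits into a circuit $S$ as in Lemma A.2, and
$$\min\{\mathrm{cc}_{\Pi_{\mathbf a,\mathbf b}},\mathrm{cc}_{\Pi_{\mathbf b,\mathbf a}}\}\preceq\mathrm{cc}_{\mathtt{KB}}.$$
There are finitely many pairs, so the formula follows.

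**Part 2.** Suppose both problems are NP-hard and an efficient learner exists. Given two formulas of which exactly one is satisfiable, reduce the first to $\Pi_{\mathbf a,\mathbf b}$ and the second to $\Pi_{\mathbf b,\mathbf a}$. The construction above identifies the satisfiable formula with exponentially small error.

Apply this procedure to the two restrictions of a formula at its first variable, keep the selected restriction, and continue. If both restrictions are satisfiable, either choice is safe. For a satisfiable formula, this finds a satisfying assignment with high probability. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

### A.4 Proof of Theorem 4.8

**Construction.** The idea is as follows. A *switch* chooses one of two instances, which must then be solved over $\mathbf C$. The switch may raise a flag if the other instance is solved over $\mathbf D$. Any concept with a raised flag or mark comes in two interchangeable copies. Thus a switch can be frozen only for a reason that the promise CSP detects, or through direct labels.

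Let $V=C\cup\{0,1\}$, where $C$ is the domain of $\mathbf C$. Let $\mathbf O$ be the one-element structure in which every relation is full. A *state* is a pair $(k,t)\in\{0,1\}^2$, consisting of a choice $k$ and a flag $t$. For a side $j\in\{0,1\}$, put
$$\mathbf K_j(k,t)=\begin{cases}\mathbf C&k=j,\\ \mathbf O&k\ne j,\ t=0,\\ \mathbf D&k\ne j,\ t=1.\end{cases}$$

There are four sorts of objects, since cells have two sides. In the table, $u\in\{0,1\}$.

| Sort | Data | Value | Mark |
|---|---|---|---|
| switch | state $(k,t)$ | $k$ | $t$ |
| wire | $e\in V$, bit $u$ | $e$ | $u$ |
| cell of side $j$ | state $(k,t)$, entry $e\in\mathbf K_j(k,t)$, bit $u$ | $e$ if $k=j$, otherwise $0$ | $u$ |

An object is *clean* if all of its bits $t$ and $u$ are 0. The set $\mathcal Z$ contains one copy of each clean object and two copies of every other object. The following relations do not distinguish between copies.

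- $\mathrm{Own}_j(x,x')$ holds if $x$ is a switch and $x'$ is a cell of side $j$ with the same state.
- For each symbol $R$ of the template, $R_j(x_1,\dots,x_q)$ holds if the $x_i$ are cells of side $j$ with a common state $(k,t)$, and their entries satisfy $R$ in $\mathbf K_j(k,t)$.
- For each $G:V^2\to V$, the relation $\mathrm{Gate}_G(x_1,x_2,x_3)$ holds if
$$\mathrm{value}(x_3)=G(\mathrm{value}(x_1),\mathrm{value}(x_2)),\qquad \mathrm{mark}(x_3)\le\max\{\mathrm{mark}(x_1),\mathrm{mark}(x_2)\}.$$
The inputs $x_1,x_2$ are switches or wires, and the output $x_3$ is a wire or a cell. There is a separate relation for each choice of sorts.

Add to $\mathcal Z$ a *tag* $\rho$ for each of these relations $\rho$. Let $m$ exceed their largest arity by one. Define
$$\sigma(z_1,\dots,z_q,\rho,\dots,\rho)=\rho\quad\text{if }(z_1,\dots,z_q)\in\rho,$$
and $\sigma(\mathbf z)=\mathbf z$ for every other sequence.

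Call a cluster *disclosed* if it occurs in a tag position or in an example of the second type. Its concept can be read from the answer. The sort of every other cluster that occurs can also be read from an answer. We ignore clusters that do not occur, since they have weight zero.

**Part 1.** Draw enough examples to observe the whole DCSP with probability at least $1-\delta$. A *block* is a connected component of switch and cell clusters under the $\mathrm{Own}_j$ and $R_j$ constraints. In any solution, a block has a single state. For a block $B$, let $X_{B,j}$ be the instance of the promise CSP formed by its cells of side $j$. If the block has choice $k$, then $X_{B,k}\to\mathbf C$.

The learner proceeds in three steps.

1. If a block contains a disclosed cluster, it reads the choice of the block. Otherwise, if the oracle rejects $X_{B,j}$, it infers the choice $1-j$.
2. Starting from disclosed clusters and switches of known choice, it propagates values forward through the gates.
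3. It gives each disclosed cluster its concept. It gives every other cluster the clean concept determined by its sort, its value and, for a cell, the choice of its block. If this information is unavailable, it chooses arbitrarily.

All choices and values inferred in the first two steps agree with $g$.

Consider the solutions that have the same choices and values as $g$, and whose bits $t,u$ are at least those of $g$. Let $g'$ be one with the largest number of such bits equal to 1.

*(a) If a block has flag 0 under $g'$, the learner knows its choice $k$.* Suppose not. Then the block has no disclosed cluster, and the oracle accepted $X_{B,1-k}$. Thus $X_{B,1-k}\to\mathbf D$. Raise the flag throughout the block, and fill the entries of side $1-k$ using this homomorphism. The constraints within the block still hold, and no value changes. The only marks that change belong to switches, which are never gate outputs. We obtain a solution with more raised bits, a contradiction.

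*(b) If a wire or cell has mark 0 under $g'$, the learner knows its value.* Let $T$ be the set of exceptions. None is disclosed. Raise all marks in $T$. A gate with output in $T$ has an input of unknown value. If this input is a switch, it has mark 1 by (a). If it is a wire, it already had mark 1 or lies in $T$. So all gates still hold, and the other relations ignore $u$. Maximality gives $T=\emptyset$.

Let $U$ be the set of undisclosed clusters that are not clean under $g'$. Outside $U$, we have $g=g'$, and (a) and (b) show that the learner outputs this concept. Exchanging the two copies at every cluster of $U$ turns $g'$ into another solution, which differs from $g'$ on all of $U$. Hence
$$R_{0/1}(f)\le w(U)\le\Delta.$$

**Part 2.** Part 1 gives $\mathrm{cc}_{\mathtt{KB}}\preceq\mathrm{cc}_{\mathrm{PCSP}(\mathbf C,\mathbf D)}$.

For the converse, take instances $X_0,X_1$ and build a system $W(X_0,X_1)$ with one switch. Each variable of $X_j$ becomes a cell of side $j$ owned by the switch. Each constraint $R$ of $X_j$ becomes a constraint $R_j$. The root is a gate that has the switch as both inputs and copies its value to a wire. We use one further cluster for each tag.

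Suppose $X_k\to\mathbf C$ and $X_{1-k}\not\to\mathbf D$. There is a solution with state $(k,0)$ and all marks 0. Any other state requires $X_{1-k}$ to map to $\mathbf C$ or to $\mathbf D$, which is impossible. In every solution, the switch and the wire are therefore clean and have value $k$. The root is frozen and reveals $k$. Lemmas A.1 and A.2, with both problems equal to $\mathrm{PCSP}(\mathbf C,\mathbf D)$, finish the proof.

**Part 3.** Let $\psi(\xi_1,\dots,\xi_p)$ have the unique satisfying assignment $\xi^*$. Let $X_{i,j}$ be the image of $\psi\wedge(\xi_i=j)$ under the reduction, and take the systems $W(X_{i,0},X_{i,1})$ for $i\in[p]$. By part 2, the $i$-th switch has state $(\xi^*_i,0)$ in every solution.

Since the reduction is witness-preserving, we can construct a polynomial-size circuit that computes from $\xi^*$ a value for every cell. On the chosen sides, these values form homomorphisms to $\mathbf C$. On the other sides, they are 0. Add this circuit as an acyclic collection of gates, with the switches as inputs, fresh wires inside, and the cells as outputs. All functions $V^2\to V$ are available, so Boolean encodings can be converted to elements of $C$.

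By induction along the circuit, every wire and cell has a forced value and mark 0. These data determine a clean concept at each cluster, and the resulting assignment satisfies all constraints. The DCSP therefore has exactly one solution.

Apply Lemma A.1 with each copying gate in turn as the root. This recovers $\xi^*$, and (F3) gives $\mathrm{NP}=\mathrm{RP}$.

**Part 4.** Gates on wires express circuit satisfiability. A first layer maps free input values into $\{0,1\}$, and a constant gate forces the output to be 1. Taking all marks to be 0, a satisfiable circuit gives a satisfiable system. Any solution of that system reveals a satisfying input.

For certification, take $X_0$ empty. Then $W(X_0,X_1)$ always has a solution with state $(0,0)$. It has one with another state exactly when $X_1\to\mathbf D$. By Lemma A.1, a certifying learner decides $\mathrm{CSP}(\mathbf D)$. ∎

### A.5 Proof of Theorem 5.1

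**Easy cases.** It suffices to find a majority polymorphism. Indeed, (F2) then gives a Siggers polymorphism with $s(\mathbf a,\mathbf a,\mathbf a,\mathbf a)=\mathbf a$, and adding an unused fifth argument proves (S).

Let $M(\alpha,\beta,\gamma)=\beta$ if $\beta=\gamma$, and $\alpha$ otherwise. This is a majority operation. It preserves the graph of every partial bijection, because three pairs in such a graph have the same equality pattern in both coordinates. It also preserves the relation "$z_1=0$ or $z_2=0$", because two of any three such pairs vanish in the same coordinate. Every abduction set for the sum or product of two digits has one of these forms.

For sums modulo $k$, return the repeated digit if two arguments are equal. Otherwise, return $\beta$ if $\beta\equiv\gamma\pmod k$, and $\alpha$ if not. This majority operation acts as $M$ on residues. It therefore preserves each relation $z_1+z_2\equiv y\pmod k$.

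**Hard cases.** We say that a relation can be *imposed* if some system defines it using auxiliary variables whose values are uniquely determined.

It suffices to impose the relation $Q(x_1,x_2,x_3)$, "exactly one is true", on two digits that represent true and false. The constraint $Q(o,o,o')$ makes $o$ false. Then $Q(x,\bar x,o)$ defines negation, and $Q(x,o,o)$ makes $x$ true. The constraints
$$Q(\bar x,e_{10},e_{11}),\qquad Q(\bar x',e_{01},e_{11}),\qquad Q(x,e_{00},e_{01})$$
force $e_{ij}$ to be the indicator of $(x,x')=(i,j)$, which gives conjunction. A uniquely satisfiable formula thus becomes a system with a unique solution. Lemma A.1, applied with each constraint as the root, recovers that solution, and (F3) applies.

*Sum of $m\ge3$ digits.* The answer 0 provides a cluster with digit 0. The answer 1, with this cluster in the last $m-3$ positions, imposes $Q$ on $\{0,1\}$.

*Two-digit addition.* The constraints have the form $10(x_1+x_2)+x_3+x_4=y$. The answer 0 provides the digit 0. The answer 1 then imposes $x\in\{0,1\}$, with auxiliary value $1-x$. Restrict $x_1,x_2,x_3$ in this way and use the answer 10. Either $x_3=x_4=0$ and $x_1+x_2=1$, or $x_3=1$, $x_4=9$ and $x_1=x_2=0$. This imposes $Q(x_1,x_2,x_3)$.

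*Ensemble modulo 3 and 4.* The ten digits realize each pair of residues modulo $(3,4)$ exactly once, except for the missing pairs $(1,2)$ and $(2,3)$. Each $h$ below is a fresh auxiliary variable.

1. The constraints $x+x\equiv2\pmod3$ and $x+x\equiv0\pmod4$ force $x=4$. Using this constant, we can prescribe either residue of any variable.
2. The digits $\{0,4,8\}$ represent each residue modulo 3 once, and $\{0,3,6,9\}$ represent each residue modulo 4 once. Both sets can be imposed by step 1. Using one sum constraint, or two joined through such an auxiliary digit, we can impose $x'\equiv\pm x+c$ for either modulus.
3. Impose $x\equiv0\pmod4$, $h\equiv2\pmod4$ and $h\equiv x+1\pmod3$. This restricts $x$ to $\{4,8\}$. Read 8 as true and 4 as false.
4. Impose $t\equiv0\pmod3$, $h\equiv1\pmod3$ and $h\equiv t-1\pmod4$. This restricts $t$ to three digits, whose residues modulo 4 are $0,1,2$.
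5. Let $j\equiv i+\eta\pmod4$ with $\eta=\pm1$. Impose $h\equiv x\pmod3$ and $h\equiv2+\eta(t-i)\pmod4$. Because of the two missing pairs, this says exactly that $x$ is true if $t\equiv i$ and false if $t\equiv j$, modulo 4. Call this rule $[i|j]$.

Take $x_0,x_1,x_2$ as in step 3 and one variable $t$ as in step 4. Apply $[0|1]$ and $[3|2]$ to $x_0$. Apply $[1|0]$ and $[1|2]$ to $x_1$. Apply $[2|1]$ and $[3|0]$ to $x_2$. Then $x_i$ is true exactly when $t\equiv i\pmod4$. This imposes $Q(x_0,x_1,x_2)$, with $t$ and all other auxiliary variables uniquely determined. ∎
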